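# Three, Four or Exact: Optimal Order of Regular Stochastic Gradient Flows for the Test Risk of Weak Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a continuous-time Markov process can reproduce the test risk of single-sample stochastic gradient descent (SGD) in the Gaussian weak features model, with $n\ge2$ samples and $p$ trained weights. The comparison is made for fixed data and from every initial point. We allow any time-homogeneous process, with or without jumps, whose moments are bounded and whose first two moments are smooth in time, uniformly in the learning rate $\gamma$. Almost surely, the best order in $\gamma$ is three for $n\le p+1$ and four for $p+2\le n\le 2p-1$. For $n\ge 2p+1$ and small $\gamma$, an explicit diffusion makes no error at all. The last threshold persists when $p/n\to\alpha$ and $\gamma$ is inversely proportional to the dimension. For $\alpha<1/2$ the exact diffusion exists with high probability, while for $\alpha>1/2$ no process with closed first and second moment equations is exact.

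## 1 Introduction

Stochastic gradient descent is often analyzed by replacing it with a stochastic differential equation (SDE), called a stochastic gradient flow (SGF). Veiga, Remizova and Macris [1] use such a flow to compute the time evolution of the test risk in a weak features model with double descent. They work with the simplest SGF. They ask what could be gained from higher-order equations, or from noise that is not Brownian.

The familiar obstructions to higher-order equations do not settle this question. Those obstructions come from third and higher moments of the updates, and a quadratic test risk in a linear model does not see these moments. One might therefore expect that the test risk can be matched to any order. We show that this is true only well below the interpolation threshold.

Our **main contributions** are the following. Section 2 defines the terms *regular*, *closed*, *order* and *exact*. The last two refer to fixed data and all initial points.

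**C1** We find an obstruction for arbitrary smooth losses (Theorem 1). Suppose that, at some point and in some direction, one SGD step is noiseless but two steps fail to commute at leading order. Then no process with uniformly smooth moments matches the mean and variance in that direction beyond order three.

**C2** For weak features we determine the best order with which a regular family of Markov processes can match the test risk (Theorem 2). Almost surely it is:

| samples | $2\le n\le p+1$ | $p+2\le n\le 2p-1$ | $n\ge 2p+1$ |
|---|---|---|---|
| best order | 3 | 4 | exact for small $\gamma$ |

We also give a criterion for $n=2p$. The lower bounds allow jumps. The upper bounds are attained by Brownian SDEs, uniformly in time.

**C3** In the proportional regime of [1], the existence of an exact closed model has a sharp threshold at $\alpha=p/n=1/2$ (Theorem 3). This is half of the interpolation threshold.

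**Relation to previous work –** Li, Tai and E [2] construct SDEs of weak order one and two for SGD. The difficulty of going further for general test functions is known from backward error analysis [3, 4]. For linear regression, first-order error constants are compared in [7], and SDEs that respect the degeneracy of the noise are studied in [8]. Moment equations to first order in the learning rate are derived in [9]. The high-dimensional limits in [10, 11, 12] describe SGD or SGF up to errors that vanish with the dimension, which is a different question from the optimal order in $\gamma$.

The closest work is that of Li, Shen, Zhang and He [5]. For quadratic objectives with additive, state-independent Gaussian noise, they give conditions under which an SDE reproduces SGD exactly. They also give an instance in which no Ornstein–Uhlenbeck process does so, because the ranks of the covariances disagree. The idea that degenerate noise can prevent exact matching is thus already present in their work. We treat the actual, state-dependent sampling noise and typical data. Our lower bounds are quantitative and sharp, cover nonlinear and jump processes, and use only the scalar test risk.

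Several tools come from elsewhere. Taking the logarithm of a transition operator and testing positivity is the classical approach to the embedding problem [13]. The resulting drift is that of [5, 6]. Our closed models are essentially the 2-polynomial processes of [14]. The count $2p$ is that of the complement property in real phase retrieval [15], and the auxiliary Lemma 4 is an analogue of its stable version for Gaussian matrices [16].

**Outline –** Section 2 defines the models. Section 3 presents the general obstruction and a small example. Section 4 treats weak features. The proofs are in Appendices A–C.

## 2 Continuous-time models of SGD

Let $l_1,\dots,l_n$ be smooth losses on $\mathbb R^p$, with gradients $g_i$. SGD is the chain $w_k=w_{k-1}-\gamma g_{i_k}(w_{k-1})$, where the indices $i_k$ are independent and uniform. Its transition operator and noise covariance are

$$Pf(w)=\frac1n\sum_i f\big(w-\gamma g_i(w)\big),\qquad \Sigma(w)=\operatorname{Cov}_i\big(g_i(w)\big).$$

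A *model* is a time-homogeneous Markov process $W_t$ on $\mathbb R^p$ that can be started at any point and has finite second moments. It may depend on $\gamma$, on the data and on the test risk. We write $T_tf(w)=\mathbb E_wf(W_t)$, and we use two classes of models.

- A family of models indexed by small $\gamma$ is **regular** if, for every $w$, every polynomial $f$ of degree at most two and every $m$, the map $t\mapsto T_tf(w)$ is smooth on $[0,1]$ and
$$\sup_\gamma\ \sup_{0\le t\le1}\Big(|\partial_t^mT_tf(w)|+\mathbb E_w\|W_t\|^m\Big)<\infty .$$
- A single model is **closed** if $T_t$ preserves both the affine functions and the polynomials of degree at most two, and acts on them continuously in $t$. On these spaces $T_t$ is then a matrix exponential.

By Dynkin's formula, regularity holds for autonomous SDEs with linear growth whose drift and diffusion matrix have polynomially bounded derivatives of all orders, uniformly in $\gamma$. It excludes processes whose moments oscillate on the time scale of one iteration. For least squares, the flows of [1, 2] and SGD run on a Poisson clock of rate $1/\gamma$ are all regular and closed.

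Given a test risk $R$, a family has **order** $s$ if there is a constant $C$ such that, for all small $\gamma$,

$$|T_{k\gamma}R(w)-P^kR(w)|\le C\gamma^s(1+\|w\|)^C\qquad\text{for all }w\text{ and }k\gamma\le1. \tag{1}$$

A model is **exact** if the left side vanishes for all $w$ and all $k\ge0$.

## 3 A general obstruction

**Theorem 1.** *Let $w,v\in\mathbb R^p$. Assume that $v\cdot g_i(w)$ does not depend on $i$, and that the matrix*

$$h_{ij}=v^\top\nabla^2l_j(w)\,g_i(w)$$

*is not symmetric. Let $Y^\gamma(t)$, $0\le t\le t_0$, be real processes with $Y^\gamma(0)=v\cdot w$. Suppose that their first two moments are smooth in $t$, with each derivative bounded uniformly in $\gamma$. Start SGD at $w$. If these two moments agree with those of $v\cdot w_k$ up to $O(\gamma^s)$ at all times $t=k\gamma\le t_0$, then $s\le3$.*

No Markov property is assumed. When $n\le p$, the first hypothesis holds for some $v\ne0$ at every point. The second says that $v$ is not orthogonal to all Lie brackets $[g_i,g_j](w)$.

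Under these hypotheses the variance of $v\cdot w_k$ is $\gamma^4q(k)+O(\gamma^5)$ for a polynomial $q$ with a simple zero at $k=1$. A smooth variance curve that follows SGD beyond order three must also follow $q$ between the integers. It would then be negative just before the first step. Appendix A makes this precise.

### 3.1 A two-sample example

Take $p=1$, gradients $g_\pm(w)=1\pm w$, and $w_0=0$. Then $\mathbb Ew_k=-k\gamma$, and the variances satisfy $V_{k+1}=(1+\gamma^2)V_k+k^2\gamma^4$. For fixed $k$ this gives

$$V_k=\gamma^4\,\frac{k(k-1)(2k-1)}6+O(\gamma^6).$$

The cubic is nonnegative at every integer $k\geq0$ and negative on $(1/2,1)$.

## 4 Application to weak features

### 4.1 Setting

In the model of [1], the inputs are standard Gaussian vectors in $\mathbb R^d$. The labels come from a linear teacher $\beta$ with Gaussian noise of variance $\mu^2>0$. Only the coordinates in a set $\mathcal A$ of size $p$ are trained. We fix $\beta$ and $\mathcal A$, and put $\theta=\beta_{\mathcal A}$ and $\nu^2=\|\beta_{\mathcal A^c}\|^2+\mu^2$.

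The learner thus sees a standard Gaussian matrix $X\in\mathbb R^{n\times p}$, with rows $x_i$, and labels $y=X\theta+\nu\varepsilon$, where $\varepsilon$ is an independent standard Gaussian vector. The residuals, gradients and test risk are

$$r(w)=Xw-y,\qquad g_i(w)=r_i(w)\,x_i,\qquad R(w)=\tfrac12\big(\|w-\theta\|^2+\nu^2\big).$$

Write the singular value decomposition as $Xv_a=\sqrt{n\sigma_a}\,u_a$, for $a\le\min(n,p)$, and set $z_a=v_a\cdot(w-X^\dagger y)$. SGD moves $z$ and leaves the component of $w$ in $\ker X$ unchanged. Let $\mathcal Q$ be the space of polynomials of degree at most two in $z$. It is preserved by $P$, and on it

$$P=\mathbb I+\gamma A+\gamma^2B,\qquad A=-\sum_a\sigma_az_a\partial_a,\qquad Bf=\frac1{2n}\sum_ir_i^2\;x_i^\top\nabla_w^2f\;x_i. \tag{2}$$

We call $(w,v)$ a **silent pair** if $Xv\ne0$ and $(Xv)_i\,r_i(w)$ does not depend on $i$. Equivalently, $Xv\neq0$ and $v^\top\Sigma(w)v=0$.

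### 4.2 Optimal order for the test risk

Whenever $P-\mathbb I$ has spectral radius below one on $\mathcal Q$, define $L=\gamma^{-1}\log P$ by its power series. Then $Lz_a=-\tilde\sigma_az_a$, where $\tilde\sigma_a=-\gamma^{-1}\log(1-\gamma\sigma_a)$. Put

$$D_{ab}=(L+\tilde\sigma_a+\tilde\sigma_b)(z_az_b)\in\mathcal Q. \tag{3}$$

Checking on monomials shows that $L=-\sum_a\tilde\sigma_az_a\partial_a+\frac12\sum_{a,b}D_{ab}\partial_a\partial_b$ on $\mathcal Q$. If $D(z)\succeq0$ for all $z$, then the SDE

$$dz=-\operatorname{diag}(\tilde\sigma)\,z\,dt+D(z)^{1/2}\,d\mathsf B_t \tag{4}$$

has exactly the mean and covariance of SGD at every time $k\gamma$. Here $\mathsf B_t$ is a standard Brownian motion, and the component in $\ker X$ is frozen.

The matrix $D$ need not be positive semidefinite. We therefore consider two repairs, with a large constant $M$:

$$D^{(3)}=D+M\gamma^3(1+\|z\|^2)\,\mathbb I,\qquad D^{(4)}=(1-M\gamma^2)\,D+M\gamma^2\operatorname{diag}D. \tag{5}$$

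Here $\operatorname{diag}D$ is the diagonal part of $D$ in the basis $(v_a)$.

**Theorem 2.** *Fix $n\ge2$ and $p\geq1$. For almost every data set, the following holds.*

1. *If $n\le p+1$, no regular family has order $s>3$. The flow (4) with diffusion matrix $D^{(3)}$ has order three.*
2. *If $p+2\le n\le2p-1$, no regular family has order $s>4$. The flow (4) with diffusion matrix $D^{(4)}$ has order four.*
3. *If $n\ge2p+1$, the flow (4) is well defined and exact for all sufficiently small $\gamma$.*

*If $n=2p\ge4$, the conclusion of case 2 holds when a silent pair exists, and that of case 3 holds otherwise. The three flows are regular and closed, and their error bounds hold for all $k\ge0$. The constants, including $M$ and the admissible range of $\gamma$, depend on the data.*

The two finite orders arise from what the test risk is able to detect. Known from all initial points, it determines the variance along each eigenvector $v_a$ with no loss of order. It determines the covariance between different eigenvectors with the loss of one power of $\gamma$.

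For $n\le p+1$, an eigenvector is silent at some point, and Theorem 1 applies at full strength. For $p+2\le n\le2p-1$, silent directions exist but are never eigenvectors. The defect can then be moved into the off-diagonal covariances, which is what $D^{(4)}$ does. For $n\ge2p+1$ there is no silent pair. The proof is in Appendix B.

### 4.3 The proportional regime

We now take the limit used in [1]:

$$n,p,d\to\infty,\qquad p/n\to\alpha>0,\qquad d/n\to\psi\geq\alpha,\qquad \gamma=\gamma'/d,$$

with $\gamma'>0$ fixed. Theorem 2 does not cover this limit, since its constants depend on the dimension.

**Theorem 3.**

*(a) Let $\alpha<1/2$. With probability tending to one, $L$ is well defined and*

$$(1-Cn^{-1/2})\,\gamma\Sigma(w)\ \preceq\ D(w)\ \preceq\ (1+Cn^{-1/2})\,\gamma\Sigma(w)\qquad\text{for all }w,$$

*where both matrices are written in the same basis and $C=C(\alpha,\psi,\gamma')$. In particular, the closed model (4) reproduces the mean, covariance and test risk of SGD exactly, at every step and from every initial point.*

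*(b) For every $2\le n\le2p-1$ and every $\gamma>0$, almost surely no closed model is exact. In particular this holds for all large $n$ when $\alpha>1/2$.*

The proof is in Appendix C.

### 4.4 Discussion

Theorem 2 answers the question about better flows for this test risk and for regular models. The order two of [2] can always be improved. Jumps never improve on the best order available with Brownian noise.

The lower bounds concern the worst initial point. For a closed model, the error in (1) is a quadratic polynomial in $w$. By equivalence of norms, the lower bounds for closed regular families therefore also hold for the root mean square error over a standard Gaussian initial point. We make no claim about the single curve obtained by first averaging the risk over the data and the initial point.

Theorem 3(b) does not quantify the error in high dimension. It is compatible with the vanishing errors of [10], and it is not an explanation of the discrepancy at intermediate times in the simulations of [1].

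The boundary $n=2p$ has a topological side. For almost every data set without a silent pair, Lemma 2 gives a bilinear map $\mathbb R^p\times\mathbb R^{p+1}\to\mathbb R^{2p-1}$ with no zero divisors. This map is the entrywise product of $Xv$ and $[X\ y]\xi$, taken modulo constant vectors. By the Stiefel–Hopf theorem [19, Ch. 12], such a map forces $\binom{2p-1}{p-1}$ to be even. This number is odd when $p\ge2$ is a power of two. For those $p$, the optimal order at $n=2p$ is almost surely four.

## 5 Conclusion

For weak features, the accuracy available to regular continuous-time models of the test risk changes twice: at the interpolation threshold and at half of it. Both changes are governed by directions in which a single SGD step carries no noise. We leave open the size of the smallest error as a function of the dimension for $\alpha>1/2$, and the behavior at $\alpha=1/2$ in the proportional regime. Theorem 1 also applies to nonlinear networks, but there we do not know how much of the covariance is determined by the test risk.

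---

# Appendices

## A Proof of Theorem 1

Write $\ell(w')=v\cdot w'$, and let $\lambda$ be the common value of $v\cdot g_i(w)$. Suppose that $s>3$. Fix $0<\delta<\min(1,s-3)$ and an integer $m\ge5$ with $\delta(m-1)>3$.

### A.1 The first few steps

For fixed $k$, Taylor expansion of the gradients at $w$ gives

$$\ell(w_k)=\ell(w)-k\gamma\lambda+\gamma^2\sum_{1\le j<j'\le k}h_{i_ji_{j'}}+O(\gamma^3).$$

Use the Hoeffding decomposition $h_{ij}=\bar h+\xi_i+\eta_j+\zeta_{ij}$. Here $\xi$ and $\eta$ have mean zero, and $\zeta$ has zero row and column sums. Up to a constant, the double sum is

$$\sum_{j=1}^k\Big[\tfrac{k-1}2(\xi+\eta)_{i_j}+\big(j-\tfrac{k+1}2\big)(\eta-\xi)_{i_j}\Big]+\sum_{j<j'}\zeta_{i_ji_{j'}} .$$

The summands are uncorrelated. Writing $\langle\cdot\rangle$ for the average over indices, we get $\operatorname{Var}\ell(w_k)=\gamma^4q(k)+O(\gamma^5)$, where

$$q(k)=k(k-1)\Big[\tfrac{k-1}4\langle(\xi+\eta)^2\rangle+\tfrac{k+1}{12}\langle(\xi-\eta)^2\rangle+\tfrac12\langle\zeta^2\rangle\Big].$$

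Thus $q(1)=0$ and $q'(1)=\frac16\langle(\xi-\eta)^2\rangle+\frac12\langle\zeta^2\rangle$. If $q'(1)$ vanished, $h$ would be symmetric. Hence $q(x_*)<0$ for some $x_*\in(0,1)$.

### A.2 A smooth interpolation of the variance

Let $\Delta=P-\mathbb I$. On any ball, the $C^j$ norm of $\Delta f$ is at most $C\gamma$ times the $C^{j+1}$ norm of $f$ on a slightly larger ball. So $\Delta^jf=O(\gamma^j)$ on compact sets, for smooth $f$. There is also $t_1>0$ such that the iterates stay within distance one of $w$ while $k\gamma\le t_1$.

Newton's formula with remainder reads

$$P^k=\sum_{j<m}\binom kj\Delta^j+\sum_{j=0}^{k-m}\binom{k-1-j}{m-1}P^j\Delta^m .$$

The coefficients in the last sum add up to $\binom km$. Hence the polynomial $\pi_f(t)=\sum_{j<m}\binom{t/\gamma}{j}\Delta^jf(w)$ has coefficients bounded uniformly in $\gamma$, and

$$\pi_f(k\gamma)=P^kf(w)+O\big((k\gamma)^m\big)\qquad(k\gamma\le t_1).$$

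Set $V=\pi_{\ell^2}-\pi_\ell^2$. Then $V(0)=0$ and $V(k\gamma)=\operatorname{Var}\ell(w_k)+O((k\gamma)^m)$.

For $x\in[0,4]$, the function $V(x\gamma)$ is within $O(\gamma^5)$ of a polynomial of degree at most four in $x$. It equals $\gamma^4q(x)+O(\gamma^5)$ at $x=0,\dots,4$. Interpolating at these five points gives

$$V(x_*\gamma)=\gamma^4q(x_*)+O(\gamma^5).$$

### A.3 The contradiction

Let $e(t)=\operatorname{Var}Y^\gamma(t)-V(t)$. Then $e(0)=0$. Since variances are nonnegative, $e(x_*\gamma)\ge\frac12|q(x_*)|\gamma^4$ for small $\gamma$.

Put $\tau=\gamma\lceil\gamma^{\delta-1}\rceil$, a multiple of $\gamma$ of size $\gamma^\delta$. By hypothesis, $e(j\tau)=O(\gamma^s+\tau^m)$ for $0\le j<m$. The derivative $e^{(m)}$ is uniformly bounded. So the Taylor polynomial of $e$ at zero, of degree $m-1$, obeys the same bound at these $m$ nodes. Differentiating its Lagrange interpolation formula and adding the Taylor remainder gives

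$$\sup_{[0,\tau]}|e'|=O(\gamma^s/\tau+\tau^{m-1})=o(\gamma^3).$$

Therefore $e(x_*\gamma)=o(\gamma^4)$, a contradiction. ∎

## B Weak features: proof of Theorem 2

### B.1 Preliminaries

Let $K=XX^\top$ and $\theta_a=v_a\cdot(\theta-X^\dagger y)$. We have

$$r(w)=\hat r+\sum_a\sqrt{n\sigma_a}\,z_au_a,\qquad R=R_0+R_\perp,\qquad R_0=\tfrac12\sum_a(z_a-\theta_a)^2 .$$

Here $\hat r$ is orthogonal to the column space $\operatorname{col}X$. The term $R_\perp$ depends only on the component of $w$ in $\ker X$, so $PR_\perp=R_\perp$. We write $1/u$ for the entrywise reciprocal of a vector $u$.

**Lemma 1.** *For $n\ge2$, the following hold almost surely.*

- *(G1) Any set of at most $p$ rows of $X$, or of at most $p+1$ rows of $[X\ y]$, is linearly independent. All $K_{ij}$ are nonzero.*
- *(G2) The numbers $0$, $\sigma_a$ and $\sigma_a+\sigma_b$ (for $a\le b$) are distinct. All $\theta_a$ are nonzero.*
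- *(G3) Each $u_a$ has nonzero entries and is not parallel to $1/u_a$. If $n>p$, then $1/u_a\notin\operatorname{col}X$. If $n\ge p+2$, then $1/u_a\notin\operatorname{col}[X\ y]$.*
- *(G4) For $a\ne b$,*
$$S_{ab}:=\sum_c\frac{\sigma_c\,m_c}{\sigma_a+\sigma_b-2\sigma_c}\ne0,\qquad\text{where } m_c=\sum_iu_{ci}^2u_{ai}u_{bi}.$$

*Proof.* The pair $(X,y)$ has a density, and so does the vector $(\sigma_a)$. This gives (G1) and (G2). The $u_a$ may be taken as the first columns of a Haar orthogonal matrix independent of $(\sigma_a)$. This gives the first assertion of (G3).

If $n>p$, the last column $u_n$ of that matrix is orthogonal to $\operatorname{col}X$. Given $u_a$, it is uniform on the unit sphere of $u_a^\perp$. So $u_n\cdot(1/u_a)\ne0$ almost surely, and $1/u_a\notin\operatorname{col}X$. Then $1/u_a\in\operatorname{col}[X\ y]$ would force $y\in\operatorname{col}X+\mathbb R\,(1/u_a)$. Given $X$, this has probability zero when $n\ge p+2$.

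For (G4), fix the singular vectors and view $S_{ab}$ as a rational function of $\sigma$. If $m_a\neq m_b$, it has a pole along $\sigma_a=\sigma_b$, so it vanishes only on a null set. Now $m_a-m_b$ is a polynomial on $O(n)$. Take

$$u_a=(\cos t,\sin t,0,\dots),\qquad u_b=(-\sin t,\cos t,0,\dots).$$

Then $m_a-m_b=-\frac12\sin4t$. Reversing the sign of $u_a$ shows that this polynomial is not identically zero on either component of $O(n)$. Hence it is nonzero almost surely. ∎

By (G1), when $n>p$ we have $r(w)\notin\operatorname{col}X$ for every $w$.

### B.2 Silent pairs

**Lemma 2.** *The following hold almost surely.*

*(a) If $2\le n\le p+1$, there is a silent pair $(w,v_1)$ for which $r(w)$ is a nonzero multiple of $1/u_1$.*

*(b) If $p+2\le n\le2p-1$, there is a silent pair.*

*(c) Suppose that $n\ge2p+1$, or that $n=2p$ and there is no silent pair. Then the entrywise product of $Xv$ and $[X\ y]\xi$ is nonconstant for all nonzero $v$ and $\xi$. Moreover, $\Sigma(w)\succeq c_1(1+\|z\|^2)\,\mathbb I$ for some $c_1>0$ and all $w$.*

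*Proof.* (a) If $n\le p$, the map $w\mapsto r(w)$ is onto. If $n=p+1$, write $1/u_1=Xw'-\lambda y$. Then $\lambda\ne0$ by (G3), and we take $w=w'/\lambda$.

(b) Let $w$ interpolate the first $p$ samples. Let $v\ne0$ be orthogonal to the remaining $n-p\le p-1$ inputs. Every product $(Xv)_ir_i(w)$ is then zero.

(c) For unit vectors $v\in\mathbb R^p$ and $\xi\in\mathbb R^{p+1}$, consider the system

$$(x_i\cdot v)\,\big((x_i,y_i)\cdot\xi\big)=\lambda,\qquad i=1,\dots,n. \tag{6}$$

By (G1), the first factor vanishes for at most $p-1$ indices and the second for at most $p$. So $\lambda=0$ is impossible when $n\ge2p$.

For $\lambda\ne0$, rescaling the $i$-th data row changes the $i$-th equation at a nonzero rate and leaves the others unchanged. The solutions $(X,y,v,\xi,\lambda)$ therefore form a manifold of dimension $n(p+1)+2p-n$. If $n\ge2p+1$, its projection to the data space is a null set.

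Restricting $\xi$ to the equator $\xi_{p+1}=0$ lowers the dimension by one. Such solutions are thus almost surely absent for $n=2p$ as well. Any solution with $\xi_{p+1}\ne0$ rescales to a silent pair.

Under either hypothesis, (6) therefore has no solution. By compactness, the variance over $i$ of its left side is bounded below. The bound on $\Sigma$ follows by homogeneity, on taking $\xi=(w,-1)$. ∎

### B.3 Construction of the flows

In this subsection matrices are written in the basis $(v_a)$, and $O(\cdot)$ refers to a fixed norm on $\mathcal Q$. By (2), $L=A+O(\gamma)$.

**Expansion of $D$.** One step of SGD gives $P(z_az_b)=e^{-\gamma(\tilde\sigma_a+\tilde\sigma_b)}z_az_b+\gamma^2\Sigma_{ab}$. Since $P=e^{\gamma L}$, definition (3) yields

$$\gamma^2\Sigma_{ab}=\int_0^\gamma e^{\tau L-(\gamma-\tau)(\tilde\sigma_a+\tilde\sigma_b)}D_{ab}\,d\tau=\gamma\Big(e^{\gamma(A-\sigma_a-\sigma_b)/2}+O(\gamma^2)\Big)D_{ab}.$$

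The second equality is the midpoint rule. Let $E=\operatorname{diag}(e^{\gamma\sigma_a/2})$, so that $e^{-\gamma A/2}f(z)=f(Ez)$. Inverting the operator in parentheses gives

$$D(z)=\gamma\,E\,\Sigma(Ez)\,E+O(\gamma^3). \tag{7}$$

**Positivity.** The first term in (7) is positive semidefinite. Hence $D\succeq-C\gamma^3(1+\|z\|^2)\,\mathbb I$, and $D^{(3)}\succeq0$ for $M\ge C$. In the situation of Lemma 2(c), equation (7) gives $D\succ0$ for small $\gamma$.

Now let $n\ge p+2$. By (G3), the form $r\mapsto\operatorname{Var}_i(u_{ai}r_i)$ is positive definite on $\operatorname{col}[X\ y]$. Also $\Sigma_{aa}=n\sigma_a\operatorname{Var}_i(u_{ai}r_i)$ and $\hat r\ne0$. Together with (7), this gives $D_{aa}\ge c_2\gamma(1+\|z\|^2)$ for all $a$ and small $\gamma$, with $c_2>0$. Thus $D^{(4)}\succeq0$ when $M\ge C/c_2$ and $M\gamma^2\le1$.

Let $\tilde D$ be the relevant one of $D$, $D^{(3)}$ and $D^{(4)}$. A positive semidefinite matrix function with bounded second derivatives has a globally Lipschitz square root [17, Thm. 5.2.3]. So the SDE is well posed, and its coefficients have linear growth uniformly in $\gamma$. The drift is affine and the diffusion matrix is quadratic, with bounded coefficients. By Itô's formula the family is closed and regular. On $\mathcal Q$ its semigroup is $e^{t\tilde L}$, where

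$$\tilde Lf=Lf+\tfrac12\operatorname{Tr}\big[(\tilde D-D)\nabla_z^2f\big].$$

It also preserves $R_\perp$. For $\tilde D=D$ this proves exactness.

**Error of the repaired flows.** Duhamel's formula gives

$$(e^{t\tilde L}-e^{tL})R_0=\frac12\int_0^te^{(t-\tau)\tilde L}\operatorname{Tr}\big[(\tilde D-D)H_\tau\big]\,d\tau,\qquad H_\tau=\nabla_z^2e^{\tau L}R_0. \tag{8}$$

On $\mathcal Q$ modulo constants, $A$ is diagonal and negative definite in the monomial basis. Both $L$ and $\tilde L$ equal $A+O(\gamma)$ and annihilate constants. For small $\gamma$, their semigroups therefore decay exponentially modulo constants and are bounded on $\mathcal Q$, uniformly in $\gamma$. A second use of Duhamel's formula shows that, for some $c_3>0$,

$$H_\tau=\operatorname{diag}(e^{-2\sigma_a\tau})+O(\gamma e^{-c_3\tau}).$$

For both repairs, $\tilde D-D=O(\gamma^3)$. So (8) is $O(\gamma^3)$ uniformly in $t\ge0$. The matrix $D^{(4)}-D$ has zero diagonal. For that repair the leading term of $H_\tau$ drops out of the trace, and (8) is $O(\gamma^4)$. This proves all the upper bounds.

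### B.4 The test risk determines the moments

Label the monomials $z_I=1,\ z_a,\ z_az_b$ by $I=\emptyset,\ a,\ ab$ (with $a\le b$). They are eigenvectors of $A$, with distinct eigenvalues by (G2). For small $\gamma$, the operator $A+\gamma B$, and hence $P$, has a basis of eigenvectors $\varphi_I=z_I+O(\gamma)$ that are analytic in $\gamma$. We may take $\varphi_\emptyset=1$ and $\varphi_a=z_a$.

Expand $R_0=\sum_I\omega_I\varphi_I$. We claim that, for $a\ne b$,

$$\omega_a=-\theta_a+O(\gamma),\qquad\omega_{aa}=\tfrac12+O(\gamma),\qquad\omega_{ab}=-\gamma n\sqrt{\sigma_a\sigma_b}\,S_{ab}+O(\gamma^2). \tag{9}$$

The first two statements are immediate. For the third, note that $Bz_c^2=\sigma_c\sum_iu_{ci}^2r_i^2$. Its coefficient on $z_az_b$ is $2n\sqrt{\sigma_a\sigma_b}\,\sigma_cm_c$. By first-order perturbation theory, the coefficient of $z_az_b$ in $\varphi_{cc}$ is $\gamma$ times this number, divided by $\sigma_a+\sigma_b-2\sigma_c$, up to $O(\gamma^2)$. Since $R_0$ has no $z_az_b$ term, (9) follows. All three leading coefficients in (9) are nonzero by Lemma 1.

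**Lemma 3.** *Consider a regular family of order $s$. Fix $w$ and define the seminorm*

$$\operatorname{err}(f)=\max_{k\gamma\le1/2}|T_{k\gamma}f(w)-P^kf(w)|.$$

*Then $\operatorname{err}(z_a)$ and $\operatorname{err}(z_a^2)$ are $O(\gamma^s)$, and $\operatorname{err}(z_az_b)=O(\gamma^{s-1})$.*

*Proof.* Let $j\gamma\le1/2$ and $k\gamma\le1/2$. By (1), the moment bounds and the Markov property,

$$T_{k\gamma}P^jR(w)=T_{(k+j)\gamma}R(w)+O(\gamma^s)=P^{k+j}R(w)+O(\gamma^s).$$

So $\operatorname{err}(P^jR)=O(\gamma^s)$ uniformly for $j\gamma\le1/2$.

Let $Q=\dim\mathcal Q$ and $J=\lfloor1/(2Q\gamma)\rfloor$. As $\gamma\to0$, the operator $P^J$ converges on $\mathcal Q$ to $e^{A/(2Q)}$, which has distinct eigenvalues. By Lagrange interpolation, the spectral projection onto $\varphi_I$ is a polynomial in $P^J$ of degree less than $Q$, with bounded coefficients.

For $I\ne\emptyset$ this polynomial vanishes at $1$, so it annihilates $R_\perp$. Thus $\omega_I\varphi_I$ is a bounded linear combination of $Q$ functions $P^jR$ with $j\gamma\le1/2$. This gives $|\omega_I|\operatorname{err}(\varphi_I)=O(\gamma^s)$.

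By (9), the errors of $\varphi_a$ and $\varphi_{aa}$ are $O(\gamma^s)$, and those of $\varphi_{ab}$ are $O(\gamma^{s-1})$. The constant function has zero error. The lemma follows because $z_I=\varphi_I+\sum_{I'}O(\gamma)\,\varphi_{I'}$. ∎

### B.5 The lower bounds

At a silent pair we have $h_{ij}=r_iK_{ij}(Xv)_j$. Since all $K_{ij}$ are nonzero, $h$ is symmetric only if $r(w)$ and $Xv$ are linearly dependent. For the pair of Lemma 2(a), (G3) excludes this. For any silent pair with $n>p$, it is excluded because $r(w)\notin\operatorname{col}X$.

Apply Theorem 1 to $Y^\gamma(t)=v\cdot W_t$, with $W_0=w$ and $t_0=1/2$.

If $n\le p+1$, take $v=v_1$. By Lemma 3 the two moments are matched up to $O(\gamma^s)$, so $s\le3$.

If $n\ge p+2$ and a silent pair exists, the two moments are matched up to $O(\gamma^{s-1})$, so $s\le4$. Together with Lemma 2 and Section B.3, this proves Theorem 2. ∎

## C The proportional regime: proof of Theorem 3

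For $u,r\in\mathbb R^n$, put

$$\mathcal S(u,r)=n\sum_iu_i^2r_i^2-(u\cdot r)^2=n^2\operatorname{Var}_i(u_ir_i).$$

This is a positive semidefinite quadratic form in each argument, and $\mathcal S(u,r)\le n\|u\|^2\|r\|^2$.

In C.1 and C.2 we assume $\alpha<1/2$. The matrix $Z=[X\ \varepsilon]$ is standard Gaussian and has the same column space as $[X\ y]$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt{p+1}+t$ of $\sqrt n$ [18, Thm. II.13]. Also, given $x_i$, the entry $K_{ij}$ for $j\ne i$ is centered Gaussian with variance $\|x_i\|^2$. Hence, with probability tending to one,

$$\tfrac14\sqrt n\le s_{\min}(Z)\le\|Z\|\le2\sqrt n,\qquad\max_{i\ne j}|K_{ij}|\le n^{2/3}. \tag{10}$$

### C.1 An auxiliary bound on the noise

**Lemma 4.** *There is $c_0=c_0(\alpha)>0$ such that, with probability tending to one, $\mathcal S(u,r)\ge c_0\|u\|^2\|r\|^2$ for all $u,r\in\operatorname{col}Z$.*

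*Proof.* Let $\Theta$ be the set of triples $(v,\xi,\lambda)$ such that:

- $v$ and $\xi$ are unit vectors in $\mathbb R^{p+1}$ with $v\cdot\xi\ge0$, and $|\lambda|\le4$;
- either $\|v-\xi\|\ge1/128$ or $\lambda\ge1/32$.

Define $\Phi(v,\xi,\lambda)=\sum_i|(Zv)_i(Z\xi)_i-\lambda|$, and fix $\kappa\in(2\alpha,1)$.

For a fixed triple, the products are independent copies of $U=G(\rho G+\sqrt{1-\rho^2}\,G')$. Here $\rho=v\cdot\xi$, and $G,G'$ are independent standard Gaussians. We claim that, uniformly on $\Theta$,

$$\mathbb P(|U-\lambda|\le t)\le Ct^\kappa\qquad(t>0). \tag{11}$$

If $\|v-\xi\|\ge1/128$, then $1-\rho^2\ge\|v-\xi\|^2/2$ is bounded below. Given $G$, the probability is at most $\min(1,Ct/|G|)\le(Ct/|G|)^\kappa$. Since $\mathbb E|G|^{-\kappa}<\infty$, (11) follows.

If $\lambda\ge1/32$, condition on the polar angle of $(G,G')$. Then $U$ is a fixed multiple of an exponential variable. On $(0,\infty)$ its law has density at most $1/(ex)$ at $x$. This gives (11) for $t\le1/64$, and hence for all $t$.

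For $0<\eta<1$, (11) implies $\mathbb Ee^{-|U-\lambda|/\eta}\le C\eta^\kappa$. The exponential Markov inequality then gives

$$\mathbb P(\Phi\le10\eta n)\le(Ce^{10}\eta^\kappa)^n .$$

The set $\Theta$ lies in a ball of radius five in $\mathbb R^{2p+3}$, so it contains an $\eta$-net of size at most $(11/\eta)^{2p+3}$. Because $\kappa>2\alpha$, we can fix $\eta$ so small that the union bound over this net tends to zero. On the event (10), $\Phi$ is $9n$-Lipschitz on $\Theta$. So, with probability tending to one, $\Phi\ge\eta n$ on all of $\Theta$.

Now take $u=Zv$ and $r=Z\xi$ for unit vectors $v,\xi$. After a sign change we may assume $v\cdot\xi\ge0$. Put $\lambda=u\cdot r/n$. By (10), $|\lambda|\le4$ and $\lambda\ge\frac1{16}-4\|v-\xi\|$. So the triple belongs to $\Theta$, and

$$\mathcal S(u,r)=n\sum_i(u_ir_i-\lambda)^2\ge\Phi^2\ge\eta^2n^2\ge\frac{\eta^2}{16}\|u\|^2\|r\|^2 .\qquad∎$$

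### C.2 Existence for $\alpha<1/2$

Work on the events of (10) and Lemma 4. Let $N=\gamma K/n$ and $\delta=\|N\|\le4\gamma=O(1/n)$.

Since $y\notin\operatorname{col}X$, every element of $\mathcal Q$ can be written as $r(w)^\top Mr(w)$ for a symmetric $n\times n$ matrix $M$. An SGD step sends $r$ to $r-\gamma r_iKe_i$. So $P$ is induced by the map $\mathbb I+\mathcal D+\mathcal E$ on matrices, where

$$\mathcal DM=(\mathbb I-N)M(\mathbb I-N)-M,\qquad\mathcal EM=\mathcal F(NMN),\qquad\mathcal FM=n\operatorname{diag}M-M .$$

For the Frobenius inner product, $\mathcal F$ is self-adjoint with norm at most $n$. Moreover $\|\mathcal D\|\le2\delta$ and $\|\mathcal E\|\le n\delta^2$, and both bounds are $O(1/n)$. The logarithmic series therefore converges, and $L$ is well defined.

Fix $w$ and a direction $v=X^\top b\neq0$. Write $\ell=b\cdot r$ and $u=Nb=\gamma Xv/n$. We have $v^\top Dv=L(\ell^2)-2\ell L\ell$ and $\gamma L\ell=(\log(\mathbb I-N)b)\cdot r$. We also have

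$$\log(\mathbb I+\mathcal D)M=\log(\mathbb I-N)\,M+M\log(\mathbb I-N).$$

It follows that

$$\gamma\,v^\top D(w)v=r^\top\Big[\big(\log(\mathbb I+\mathcal D+\mathcal E)-\log(\mathbb I+\mathcal D)\big)(bb^\top)\Big]r. \tag{12}$$

Expand (12) into words in $\mathcal D$ and $\mathcal E$. Each word contains at least one $\mathcal E$. The map $M\mapsto NMN$ commutes with $\mathcal D$. So in each word we may replace the rightmost $\mathcal E$ by $\mathcal F$, and $bb^\top$ by $uu^\top$. Every term is now homogeneous of degree two in $u$ and in $r$. Normalize $\|u\|=\|r\|=1$ and abbreviate $\mathcal S=\mathcal S(u,r)$.

*Length one.* The word $\mathcal E$ contributes exactly $\mathcal S$.

*Length two.* Apart from the factor $-\frac12$, the words $\mathcal{ED}$ and $\mathcal{DE}$ contribute $\mathcal S(u-Nu,r)-\mathcal S$ and $\mathcal S(u,r-Nr)-\mathcal S$. By Cauchy–Schwarz for the form $\mathcal S$, each has modulus at most $2\sqrt{n\delta^2\mathcal S}+n\delta^2$.

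The word $\mathcal{EE}$ contributes $\operatorname{Tr}[\mathcal F(rr^\top)\,N\,\mathcal F(uu^\top)\,N]$. We have $0\preceq\mathcal F(uu^\top)\preceq n\operatorname{diag}(u_i^2)$, and the same for $r$. So this trace is nonnegative and at most

$$n^2\sum_{i,j}r_i^2N_{ij}^2u_j^2\ \le\ n^2\delta^2\sum_ir_i^2u_i^2+\gamma^2\max_{i\ne j}K_{ij}^2\ \le\ n\delta^2(\mathcal S+1)+O(n^{-2/3}).$$

*Longer words.* These contribute at most $\sum_{k\ge3}2^k\,n\,(C/n)^{k-1}=O(1/n)$ in total.

Thus the normalized right side of (12) equals $\mathcal S+O(n^{-1/2})(1+\mathcal S)$. By Lemma 4 this is $(1+O(n^{-1/2}))\,\mathcal S$, uniformly in $v$ and $w$. Before normalization, $\mathcal S(u,r)=\gamma^2\,v^\top\Sigma(w)v$. This proves the two-sided bound on $D$.

In particular $D\succeq0$ for large $n$. As in Section B.3, the flow (4) is well posed and closed, and $T_{k\gamma}=P^k$ on $\mathcal Q$. This proves part (a).

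### C.3 Nonexistence for $2\le n\le2p-1$

**The test risk generates $\mathcal Q$.** Consider the functions

$$1\quad\text{and}\quad(P-\mathbb I)P^jR,\qquad0\le j\le\dim\mathcal Q-2. \tag{13}$$

They belong to $\mathcal Q$. For almost every data set and small $\gamma>0$, the eigenvalues of $P$ are distinct, and $\omega_I\neq0$ for all $I\ne\emptyset$ by (9). A Vandermonde determinant then shows that (13) is a basis of $\mathcal Q$.

The determinant of (13) is a polynomial in $\gamma$. So, for such data, (13) is a basis for all but finitely many $\gamma$. By Fubini's theorem, there is one value $\gamma>0$ for which this holds for almost all data. The scaling $(X,y,\gamma)\mapsto(\lambda X,\lambda y,\gamma/\lambda^2)$ preserves $P$, $\mathcal Q$ and null sets. Hence, for every fixed $\gamma>0$, (13) is almost surely a basis.

Suppose now that a closed model is exact. Then $T_\gamma P^jR=T_{(j+1)\gamma}R=P^{j+1}R$ for all $j$. Therefore $T_\gamma=P$ on $\mathcal Q$.

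**Two steps would be noiseless.** Take a silent pair $(w,v)$ from Lemma 2(a) or (b), and let $\ell=\sum_a(v\cdot v_a)z_a$. On polynomials of degree at most two, $T_t$ extends to a group that is analytic in $t\in\mathbb R$ and preserves the affine functions. So

$$\chi(t)=T_t\big[(T_{\gamma-t}\ell)^2\big](w)$$

is analytic on $\mathbb R$. For $0\le t\le\gamma$, Jensen's inequality gives

$$(P\ell(w))^2\le\chi(t)\le P(\ell^2)(w).$$

The two bounds coincide because the pair is silent. Hence $\chi$ is constant on $\mathbb R$.

Since $T_\gamma$ is invertible on affine functions, all $1-\gamma\sigma_a$ are nonzero. The affine function $\ell'=T_{-\gamma}\ell$ lies in $\mathcal Q$ and has gradient

$$v'=\sum_a(1-\gamma\sigma_a)^{-1}(v\cdot v_a)\,v_a .$$

The identity $\chi(2\gamma)=\chi(0)$ reads $P^2(\ell'^2)(w)=(P^2\ell'(w))^2$. So $v'\cdot w_2$ is deterministic.

Drawing samples $i,j$ in the two possible orders changes $w_2$ by $\gamma^2K_{ij}(r_ix_j-r_jx_i)$. Since all $K_{ij}$ are nonzero, $r(w)$ and $Xv'\neq0$ must be linearly dependent.

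If $n\le p+1$, these vectors are nonzero multiples of $1/u_1$ and $u_1$, which contradicts (G3). If $n\ge p+2$, their dependence contradicts $r(w)\notin\operatorname{col}X$. This proves part (b). ∎
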